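\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Byzantine-resilient Distributed Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ByRDiE algorithm of Yang and Bajwa learns a model over a directed network in which some nodes behave arbitrarily. Their main result is that the nonfaulty nodes converge in probability to the minimizer of the statistical risk, whether each coordinate receives one update per iteration ($T=1$) or is solved to completion ($T\to\infty$). This paper gives a short, self-contained proof of that result, with explicit probability bounds for every $T$. It uses no products of stochastic matrices, no auxiliary consensus sequence, and no covering of the set of mixing weights. For $T\to\infty$, the original probability bound is recovered after replacing one constant and enlarging the region on which the constants are defined. These corrections are needed because the bound as printed is false. Under the original assumptions, the worst-case learning rate for $T\to\infty$ with $N$ samples per node is $N^{-1/4}$, up to logarithms. The claimed rate $N^{-1/2}$ holds for strongly convex risks, and it holds for every finite $T$.
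\end{abstract}

\begin{IEEEkeywords}
Byzantine failure, consensus, coordinate descent, decentralized learning, learning rate, trimmed mean
\end{IEEEkeywords}

\section{Introduction}
In decentralized learning, each node of a network holds its own sample from a common distribution, and the nodes exchange messages in order to find a model of small statistical risk. A node that has suffered a Byzantine failure~\cite{LSP} may send whatever it likes, so the remaining nodes have to screen what they receive.

Yang and Bajwa~\cite{YB} proposed to screen one coordinate at a time by means of a trimmed mean. Their algorithm, ByRDiE, takes a few lines to state, but its analysis is long and depends on substantial earlier results. The purpose of this paper is to derive its convergence directly from the update rule.

\subsection{Related Works}
Trimmed-mean consensus on directed graphs was analyzed in~\cite{VTL,LZKS} and given a matrix representation in~\cite{V}. Su and Vaidya~\cite{SV} and Sundaram and Gharesifard~\cite{SG} added gradient steps and showed that scalar iterates approach the convex hull of the local minimizers.

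The proof in~\cite{YB} builds on this line of work. It imports two results on infinite products of stochastic matrices and a scalar convergence theorem of Su and Vaidya. It then uses two nested covering arguments and, for $T=1$, a perturbation analysis of an auxiliary sequence formed from the limiting matrix products. We know of no other proof for ByRDiE. Later analyses of related gradient methods~\cite{BRIDGE,KS,RESIST} also pass through stochastic matrices, and their results on convergence to a minimizer assume global or local strong convexity or a Polyak--{\L}ojasiewicz inequality.

Several ideas below are borrowed. Lemma~\ref{lem:screen} is the midpoint argument of~\cite{VTL,LZKS} with a perturbation carried along. For bounded gradients, the conclusion of Lemma~\ref{lem:inner} is due to~\cite{SV,SG}, and we follow the largest nonfaulty value as in~\cite{SG}. Measuring the progress of coordinate minimization by changes in the gradient is due to Hong et al.~\cite{HWRL}. Treating a resilient method as inexact gradient descent on the statistical risk is familiar from networks with a server~\cite{YCKB}. Our counterexample is in the spirit of the cycling examples in~\cite{Powell,BP}, and the ability of an adversary to keep scalar iterates moving was noted in~\cite{SG}.

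\subsection{Our Contributions}
Our first contribution is the shorter proof, which rests on three observations.
\begin{enumerate}
\item One application of the Cauchy--Schwarz inequality handles all the mixing weights an adversary can induce.
\item For $T\to\infty$, every partial derivative of the risk vanishes somewhere along the path of an iteration. This gives one inequality, \eqref{eq:sweep}, from which convergence and the iteration count both follow.
\item For finite $T$, screening cannot enlarge the smallest box containing the nonfaulty iterates. The maximum of the risk over this box is therefore a potential that screening cannot increase.
\end{enumerate}
The only outside tools are Hoeffding's inequality and textbook facts about smooth convex functions. We recover \cite[Theorem~3]{YB} with its constants. We strengthen \cite[Theorem~6]{YB} from an asymptotic statement for $T=1$ to a quantitative one for all finite $T$.

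Our second contribution concerns the explicit bound for $T\to\infty$ in \cite[Theorem~4]{YB}. We do not prove it with its printed constants, since we show that version to be false. We prove a corrected version under the same assumptions, together with the $\mathcal O(1/\epsilon)$ iteration count of \cite[Theorem~5]{YB}, and show that its exponent of $N$ is optimal.

\subsection{Notation and Organization}
We write $\|\cdot\|$ for the Euclidean norm, $[v]_k$ for an entry of $v$, and $\partial_k$ for a partial derivative. The difference between the largest and smallest entries of $v$ is $\osc v$. We repeatedly use the following \emph{descent principle}: if $\Phi_{s+1}\le\max\{e,\Phi_s-h_s\}$ with $h_s\ge0$, then $\Phi_s\le\max\{e,\Phi_0-\sum_{i<s}h_i\}$. In particular, $\Phi_s\le e$ eventually when $\sum_s h_s=\infty$.

Section~\ref{sec:problem} describes the setting. Section~\ref{sec:main} recalls the algorithm and states the guarantees. Section~\ref{sec:counter} explains why the original bound needs correction, and Section~\ref{sec:end} concludes. The convergence proof occupies Appendices~\ref{app:screen}--\ref{app:finite}. It does not depend on the counterexample in Appendix~\ref{app:counter}.

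\section{Problem Formulation}\label{sec:problem}
The network is a directed graph on $M$ nodes, and $\mathcal N_j$ is the set of in-neighbors of node $j$. Each node holds $N$ samples $z=(x,y)$, all drawn independently from one distribution. The risk function is $f(w,z)=\ell(w,z)+R(w)$ for $w\in\mathbb R^P$. The loss $\ell\ge0$ is convex and differentiable, and the regularizer $R\ge0$ is strictly convex and smooth. The average of $f$ over the samples at node $j$ is denoted by $f_j$. The statistical risk $\bar f(w):=\mathbb E f(w,z)$ has a minimizer $w^*$, and
\[
F(w):=\bar f(w)-\bar f(w^*)
\]
is the \emph{excess risk}. Since $F$ is convex with a unique minimizer, the sets $\{F\le\epsilon\}$ are compact and shrink to $w^*$ as $\epsilon\to0$. Throughout, $W=[-\Gamma,\Gamma]^P$ denotes a cube. Our three assumptions are those of~\cite{YB}.

\begin{assumption}\label{as:smooth}
The gradient $\nabla f(\cdot,z)$ is $L$-Lipschitz.
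\end{assumption}

\begin{assumption}\label{as:bound}
Almost surely, $\ell(w,z)\le C$ on $W$.
\end{assumption}

A nonnegative function with $L$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2Lf$. Hence, almost surely,
\begin{equation}\label{eq:growth}
\|\nabla f(w,z)\|\le\sqrt{2L(C+R(0))}+L\|w\|.
\end{equation}
So Assumption~\ref{as:bound} for one cube implies it for every cube, with a different $C$. Moreover, $f(\cdot,z)$ has a Lipschitz constant $L'$ on $W$. Unlike~\cite{YB}, we do not need $L'$ to be valid on all of $\mathbb R^P$.

We use the standard inequality \cite[Theorem~2.1.5]{Nesterov}
\begin{multline}\label{eq:coco}
\|\nabla F(u)-\nabla F(v)\|^2\\
\le2L\big(F(u)-F(v)-\nabla F(v)^T(u-v)\big),
\end{multline}
valid for any convex function with $L$-Lipschitz gradient. Given $\epsilon>0$, let $\kappa:=\inf\{\|\nabla F(w)\|:F(w)\ge\epsilon\}$. Then
\begin{equation}\label{eq:kappa}
\frac{\epsilon}{\diam\{F\le\epsilon\}}\le\kappa\le\sqrt{2L\epsilon}.
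\end{equation}
The lower bound holds because the slope of $F$ increases along rays from $w^*$. The upper bound is \eqref{eq:coco} with $v=w^*$ and $F(u)=\epsilon$. If $F$ is $\lambda$-strongly convex, then $\|\nabla F\|^2\ge2\lambda F$, so $\kappa^2\ge2\lambda\epsilon$.

\subsection{Byzantine Failure Model}
At most $b$ nodes are Byzantine. They may know all the data and may send different values to different neighbors. The set of nonfaulty nodes is $J'$, and $n:=|J'|$.

\begin{definition}
A \emph{reduced graph} is what remains after deleting the Byzantine nodes and then at most $b$ incoming edges at each node of $J'$.
\end{definition}

\begin{assumption}\label{as:graph}
In every reduced graph, at least $b+1$ nodes have directed paths to all other nodes.
\end{assumption}

As in~\cite{YB}, the algorithm requires $|\mathcal N_j|\ge2b+1$ for $j\in J'$.

\subsection{Problem Statement}
We must show that, whatever the Byzantine nodes do, the nonfaulty iterates reach consensus and tend to $w^*$ in probability as $N$ and the number of iterations grow. We also want to bound the probability that their excess risk fails to fall below a given $\epsilon$.

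\section{Convergence of Byzantine-resilient Distributed Coordinate Descent}\label{sec:main}

\subsection{Algorithmic Details}
Each $j\in J'$ starts from $w_j=0$. Iteration $r=1,2,\dots$ visits the coordinates $k=1,\dots,P$ in turn and updates each of them $T$ times. In the $t$-th update, node $j$ receives the $k$-th coordinates of its neighbors and discards the $b$ largest and the $b$ smallest. Let $m_j$ be the average of the remaining values and its own value; we call this the \emph{screened average}. The node then sets
\begin{equation}\label{eq:update}
[w_j]_k\leftarrow m_j-\rho(r+t-1)\,\partial_kf_j(w_j).
\end{equation}
The stepsizes are positive and nonincreasing, with $\rho(\tau)\to0$ and $\sum_\tau\rho(\tau)=\infty$. Square summability, assumed in~\cite{YB}, is not needed. We write $w_j^r$ for the iterate at the end of iteration $r$.

\subsection{Theoretical Guarantees: Consensus}
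The graph and the Byzantine nodes enter the analysis only through the following lemma, proved in Appendix~\ref{app:screen}.

\begin{lemma}\label{lem:screen}
Let Assumption~\ref{as:graph} hold. Suppose $\omega_j(t+1)=m_j(t)+p_j(t)$ for $j\in J'$, where $m_j(t)$ is the screened average formed from the scalars $\omega(t)$ and any Byzantine messages, and $p(t)\in\mathbb R^n$ is arbitrary.
\begin{enumerate}
\item[(a)] If $U\ge\max\omega(t)$, then $m_j(t)\le U-(U-\omega_j(t))/M$. The symmetric lower bound also holds. In particular, $\min\omega(t)\le m_j(t)\le\max\omega(t)$.
\item[(b)] With $\mu:=1-M^{-n}/2$,
\[
\osc\omega(t+n)\le\mu\osc\omega(t)+\sum_{s=t}^{t+n-1}\osc p(s).
\]
\end{enumerate}
\end{lemma}

By (b), $\osc\omega(t)\to0$ whenever $\osc p(t)\to0$. If the gradients are globally bounded, as they are taken to be in~\cite{YB}, this already gives consensus in every execution.

\subsection{Theoretical Guarantees: Convergence for $T\to\infty$}
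Suppose the nonfaulty nodes begin to update coordinate $k$ from a common point. Let $\phi_j$ be the restriction of $f_j$ to the $k$-th coordinate line through that point, and let $\omega_j(t)$ be the position of node $j$ on this line.

\begin{lemma}\label{lem:inner}
Let Assumptions~\ref{as:smooth} and~\ref{as:graph} hold, and suppose each $\phi_j$ has a minimizer. Then $\omega(t)$ is bounded and $\osc\omega(t)\to0$. The common entry of any cluster point of $\omega(t)$ minimizes $\sum_j\alpha_j\phi_j$ for some probability vector $\alpha\in\mathbb R^n$.
\end{lemma}

The proof is in Appendix~\ref{app:inner}. An \emph{execution with $T\to\infty$} passes any such cluster point on to the next coordinate. The nonfaulty nodes thus share one iterate $w^r$, and each subproblem comes with weights $\alpha(r,k)$. If several weight vectors are valid, any of them may be used. Put
\[
\bar a:=\sup_{r,k}\|\alpha(r,k)\|\in[n^{-1/2},1].
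\]
Since $\bar a$ depends on the data, we state probabilities in terms of a deterministic bound $a$ on it. The choice $a=1$ covers every execution.

\begin{remark}\label{rem:exist}
The existence of local minimizers is presupposed in~\cite{YB}, being a hypothesis of the scalar theory in~\cite{SV}. It is automatic if $R$ has a minimizer. For any $R$, it holds on the event of Theorem~\ref{thm:main} with $a=1$; see Appendix~\ref{app:main}.
\end{remark}

For $\eta>0$, define
\begin{equation}\label{eq:beta}
\beta(\eta,a):=3^n\left\lceil\frac{8L'\Gamma\sqrt P}{\eta}\right\rceil^P\exp\left(-\frac{N\eta^2}{16C^2a^2}\right).
\end{equation}

\begin{theorem}[Statistical Convergence]\label{thm:stat}
Let Assumptions~\ref{as:smooth} and~\ref{as:bound} hold. With probability at least $1-\beta(\eta,a)$,
\begin{equation}\label{eq:good}
\Big|\sum_{j\in J'}\alpha_jf_j(w)-\bar f(w)\Big|<\frac\eta2
\end{equation}
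for all $w\in W$ and all probability vectors with $\|\alpha\|\le a$. The same holds with $f$ replaced by any function that is $L'$-Lipschitz on $W$ and, for each $w\in W$, takes its values in an interval of length $C$.
\end{theorem}

This is proved in Appendix~\ref{app:stat}. The main result, proved in Appendix~\ref{app:main}, is a deterministic consequence of \eqref{eq:good}.

\begin{theorem}[Convergence of ByRDiE for $T\to\infty$]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:graph} hold. Fix $\epsilon>0$ and $a\in(0,1]$, let $W\supset\{F\le F(0)+2\epsilon\}$, and let $c_4\ge16P^2L\epsilon/\kappa^2$. With probability at least $1-\beta(\epsilon/c_4,a)$, every execution with $T\to\infty$ and $\bar a\le a$ satisfies $\limsup_rF(w^r)<\epsilon$ and
\begin{equation}\label{eq:rate}
F(w^r)<\max\left\{\epsilon,\ \frac{64P^2L\Gamma^2}{r}\right\}\quad\text{for all }r\ge1.
\end{equation}
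In particular, $w^r\to w^*$ in probability as $r,N\to\infty$.
\end{theorem}

By the bounds on $\kappa$ in Section~\ref{sec:problem}, one may take
\begin{equation}\label{eq:c4}
c_4=\begin{cases}
64P^3L\Gamma^2/\epsilon&\text{always},\\
8P^2L/\lambda&\text{if $F$ is $\lambda$-strongly convex}.
\end{cases}
\end{equation}
With $N_{\rm eff}:=N/a^2$ and logarithms ignored, the two learning rates are $N_{\rm eff}^{-1/4}$ and $N_{\rm eff}^{-1/2}$. The second is the rate claimed in~\cite{YB}. It applies to the regularizer $\frac\lambda2\|w\|^2$ given as an example there.

\begin{remark}[Comparison with the original bounds]\label{rem:compare}
The failure probability in \cite[Theorem~3]{YB} is
\begin{multline*}
\beta_0(\eta,a):=2\left(\frac{24Cn}{\eta}\right)^n\left(\frac{24L'\Gamma P}{\eta}\right)^P\\
\times\exp\left(-\frac{4nN\eta^2}{64C^2na^2+\eta^2}\right).
\end{multline*}
That theorem says that empirical and statistical line minimizers in $W$ differ in risk by less than $\eta$, which is immediate from \eqref{eq:good}. A factor-by-factor comparison gives $\beta\le\beta_0$ unless $\eta>2C$ or $\eta>16L'\Gamma\sqrt P$. In the first case \eqref{eq:good} holds almost surely. In the second, $F$ varies by less than $\eta$ on $W$, which makes that theorem trivial and cannot occur in Theorem~\ref{thm:main}. So \cite[Theorem~3]{YB} follows, and Theorem~\ref{thm:main} holds with $\beta_0(\epsilon/c_4,a)$ in place of $\beta(\epsilon/c_4,a)$.

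This last expression is the one in \cite[Theorem~4]{YB}, except that there $c_4=2PL\Gamma$ and $W$ is the smallest cube containing $\{F\le F(0)\}$. If $2\epsilon\le F(0)$, three times that cube serves as our $W$, since $F((w+w^*)/2)\le F(w)/2$.
\end{remark}

\subsection{Theoretical Guarantees: Convergence for Finite $T$}
For finite $T$, including $T=1$, the learning rate is $N^{-1/2}$ up to a logarithm, without strong convexity. The proof is in Appendix~\ref{app:finite}.

\begin{theorem}[Convergence of ByRDiE for Finite $T$]\label{thm:finite}
Let Assumptions~\ref{as:smooth}--\ref{as:graph} hold and fix $T<\infty$. There are $c,c'>0$, independent of $N$ and $\epsilon$, and integers $r(\epsilon)$, independent of $N$, with the following property. For $\epsilon\in(0,1]$, with probability at least $1-c'\epsilon^{-P}e^{-cN\epsilon^2}$, every execution satisfies
\[
F(w_j^r)\le\epsilon\quad\text{for all }j\in J',\ r\ge r(\epsilon),
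\]
and $\max_{i,j\in J'}\|w_i^r-w_j^r\|\to0$. In particular, $w_j^r\to w^*$ in probability as $r,N\to\infty$.
\end{theorem}

\section{Are the Corrections Necessary?}\label{sec:counter}
The original cube is too small. When $w^*=0$ it has $\Gamma=0$, so $\beta_0$ vanishes however noisy the data are.

The value $c_4=2PL\Gamma$ fails by scaling, even for strongly convex risks. Replace $f(w,z)$ by $f(w/s,z)$ and $\rho$ by $s^2\rho$, and multiply the Byzantine messages by $s$. The iterates are multiplied by $s$, while their risks, $C$, and $L'\Gamma$ are unchanged. But $2PL\Gamma$ is divided by $s$, so the printed bound on an unchanged failure probability tends to zero as $s\to\infty$. The cause is a missing square root in \cite[Appendix~C]{YB}, where a bound $4L\epsilon'$ on squared partial derivatives becomes a bound $2\sqrt PL\epsilon'$ on the norm of the gradient.

Finally, the factor $1/\epsilon$ in the first line of \eqref{eq:c4} cannot be removed.

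\begin{theorem}[Lower Bound for $T\to\infty$]\label{thm:counter}
Take $P=2$, $b=1$, and the complete graph on four nodes. There is $p_0>0$ such that, for every large $N$, some instance has the following properties. It satisfies Assumptions~\ref{as:smooth}--\ref{as:graph} with $W\supset\{F\le F(0)+N^{-1/4}\}$. The numbers $L$, $C$, $\Gamma$, and a global Lipschitz constant $L'$ are bounded independently of $N$. With probability at least $p_0$, the Byzantine node can force
\[
F(w^r)\ge\tfrac12N^{-1/4}\quad\text{for all }r,
\]
even though it sends the same value to all its neighbors and every inner loop converges.
\end{theorem}

The proof is in Appendix~\ref{app:counter}. For $\epsilon=\frac12N^{-1/4}$ and any bounded $c_4$, we have $\beta_0(\epsilon/c_4,1)\to0$ on these instances. Thus no bound that is uniform over problems with given $L,L',C,\Gamma$ can improve the exponent $1/4$.

\section{Conclusion}\label{sec:end}
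We have derived the convergence of ByRDiE from one property of screening, one concentration bound, and a descent inequality for each regime of $T$. The analysis also separates the two regimes. Solving each subproblem to completion lets an adversary turn small statistical errors into long moves along flat directions, whereas a fixed number of diminishing steps does not. We have not determined the best dependence on $P$, or how small $\bar a$ can be guaranteed to be on a given graph.

\appendices

\section{Proof of Lemma~\ref{lem:screen}}\label{app:screen}
At most $b$ received values exceed $U$, so none of them is kept. The screened average has at most $M$ terms. Hence $m_j\le U-g/M$ as soon as one term is at most $U-g$, where $g\ge0$. This happens if $\omega_j\le U-g$, which proves (a). It also happens if $b+1$ nonfaulty neighbors have values at most $U-g$, because the $(b+1)$-th smallest received value is kept.

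For (b), take $t=0$ and set $g_s:=\frac12M^{-s}\osc\omega(0)$,
\begin{align*}
U_s&:=\max\omega(0)+\textstyle\sum_{i<s}\max p(i),\\
V_s&:=\min\omega(0)+\textstyle\sum_{i<s}\min p(i).
\end{align*}
By (a), every $\omega_j(s)$ lies in $[V_s,U_s]$. The sets
\[
A_s:=\{j:\omega_j(s)>U_s-g_s\},\quad A_s':=\{j:\omega_j(s)<V_s+g_s\}
\]
are disjoint, since $U_s-V_s\ge2g_0$. By the first paragraph, $A_{s+1}\subset A_s$, and a node with $b+1$ nonfaulty neighbors outside $A_s$ is not in $A_{s+1}$. The same holds for $A_s'$.

While both sets are nonempty, one of them loses a node at each step. Otherwise, deleting the edges that enter either set from outside it would give a reduced graph in which no node reaches both sets. So $A_n$ or $A_n'$ is empty. Hence $\osc\omega(n)\le U_n-V_n-g_n$, which is (b).\qed

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
Once the stepsize $\rho$ is at most $1/(ML)$, Lemma~\ref{lem:screen}(a) and Assumption~\ref{as:smooth} give, for any $U\ge\max\omega(t)$,
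\[
\omega_j(t+1)\le U-\frac{U-\omega_j(t)}{M}-\rho\phi_j'(\omega_j(t))\le U-\rho\phi_j'(U).
\]
Let $I$ be the convex hull of the minimizers of the $\phi_j$, and let $e>\max I$. Then $c:=\min_j\phi_j'(e)>0$. Taking $U=\max\{e,\max\omega(t)\}$ gives
\[
\max\omega(t+1)\le\max\{e,\ \max\omega(t)-c\rho\}.
\]
By the descent principle, $\max\omega(t)\le e$ eventually. The same argument applies from below, so the iterates are bounded and approach $I$. The gradient terms in \eqref{eq:update} therefore tend to zero, and Lemma~\ref{lem:screen}(b) gives $\osc\omega(t)\to0$. At any point of $I$ we have $\min_j\phi_j'\le0\le\max_j\phi_j'$, so some convex combination of these derivatives vanishes there.\qed

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}
Fix $w\in W$. The entries $\Delta_j(w):=f_j(w)-\bar f(w)$ of the vector $\Delta(w)$ are independent. Hoeffding's inequality~\cite{Hoeffding} states that $\mathbb P(|\Delta_j|\ge t)\le2e^{-2Nt^2/C^2}$. Thus $X_j:=e^{N\Delta_j^2/C^2}$ satisfies $\mathbb P(X_j\ge s)\le2/s^2$ for $s\ge1$, and $\mathbb EX_j\le3$. Markov's inequality for $\prod_jX_j$ gives
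\[
\mathbb P\Big(\|\Delta(w)\|\ge\frac{\eta}{4a}\Big)\le3^n\exp\Big(-\frac{N\eta^2}{16C^2a^2}\Big).
\]
Cut $W$ into $\lceil8L'\Gamma\sqrt P/\eta\rceil^P$ equal cubes. Outside an event of probability at most $\beta(\eta,a)$, we have $|\alpha^T\Delta|\le a\|\Delta\|<\eta/4$ at all their centers, for all $\|\alpha\|\le a$. Every point of $W$ is within $\eta/(8L')$ of a center, and $\alpha^T\Delta$ is $2L'$-Lipschitz when $\alpha$ is a probability vector. This gives \eqref{eq:good}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $\eta:=\epsilon/c_4\le\kappa^2/(16P^2L)$ and assume \eqref{eq:good}. By \eqref{eq:kappa}, $P\eta<\epsilon$. Consider an iteration that starts at $u_0$ with $F(u_0)\le F(0)+\epsilon$ and passes through $u_1,\dots,u_P$. Let $v_k$ minimize $F$ on the $k$-th coordinate line through $u_{k-1}$. On that line, $u_k$ minimizes some $H=\sum_j\alpha_jf_j$ with $\|\alpha\|\le a$.

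\emph{Each line search is accurate to $\eta$.} We claim that
\begin{equation}\label{eq:line}
F(u_k)\le F(v_k)+\eta<F(0)+2\epsilon.
\end{equation}
By induction on $k$, $F(v_k)+\eta\le F(u_0)+k\eta$, which gives the second inequality. If the first failed, the segment from $v_k$ to $u_k$ would contain a point $u$ with $F(u)=F(v_k)+\eta$. Both $u$ and $v_k$ lie in $W$, so \eqref{eq:good} gives $H(u)>H(v_k)$. This is impossible, because $H$ decreases along the segment.

\emph{Each iteration makes progress.} Let $g_1,\dots,g_{2P}$ be the increments of $\nabla F$ along the chain $u_0,v_1,u_1,\dots,v_P,u_P$. Since $\partial_kF(v_k)=0$, we have $|\partial_kF(u_P)|\le\sum_i|[g_i]_k|$ for every $k$. For the same reason, the linear term in \eqref{eq:coco} vanishes when $v=v_k$ and $u\in\{u_{k-1},u_k\}$. The Cauchy--Schwarz inequality, \eqref{eq:coco}, and \eqref{eq:line} give
\begin{align}
\|\nabla F(u_P)\|^2&\le2P\sum_i\|g_i\|^2\nonumber\\
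&\le4PL\sum_k\big(F(u_{k-1})+F(u_k)-2F(v_k)\big)\nonumber\\
&\le4PL\big(F(u_0)-F(u_P)+2P\eta\big)\nonumber\\
&\le4PL\big(F(u_0)-F(u_P)\big)+\kappa^2/2.\label{eq:sweep}
\end{align}

\emph{Conclusion.} If $F(u_P)\ge\epsilon$, then $\kappa^2/2$ is at most half the left side of \eqref{eq:sweep}. Also $F(u_P)\le2\sqrt P\,\Gamma\|\nabla F(u_P)\|$ by convexity, since $u_P,w^*\in W$. Writing $F_r:=F(w^r)$ and $K:=32P^2L\Gamma^2$, we obtain
\[
F_r<\epsilon\quad\text{or}\quad F_{r-1}-F_r\ge F_r^2/K.
\]
Either alternative preserves $F_r\le F(0)+\epsilon$, so this holds for all $r$. If $F_r\ge\epsilon$, the second alternative holds at every $s\le r$. Then $F_s\le F_0\le\frac L2\|w^*\|^2\le K$, and
\[
\frac1{F_s}-\frac1{F_{s-1}}\ge\frac1{K+F_s}\ge\frac1{2K}.
\]
Summing gives $F_r<2K/r$, which proves \eqref{eq:rate}. For the strict bound on the limit superior, compactness gives $\epsilon'<\epsilon$ such that $\|\nabla F\|^2\ge\frac34\kappa^2$ on $\{F\ge\epsilon'\}$. By \eqref{eq:sweep} and the descent principle, $F_r\le\epsilon'$ eventually.

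Finally, take $a=1$. By \eqref{eq:good}, $f_j>f_j(w^*)$ on the boundary of $\{F\le2\epsilon\}$. So each $f_j$ has a unique minimizer, hence compact sublevel sets and a minimizer on every line, as Lemma~\ref{lem:inner} requires. Since $\beta(\eta,1)\to0$ as $N\to\infty$, convergence in probability follows.\qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
Let $B_r$ be the smallest axis-parallel box containing the nonfaulty iterates at the start of iteration $r$. Let $d_r$ be the sum of its $P$ side lengths, and put $\Phi_r:=\max_{B_r}F$. Set $D:=\diam\{F\le1\}$ and $\delta:=\epsilon/(10\sqrt PD)$. Call an update \emph{accurate} if $|\partial_kf_j(w_j)-\partial_kF(w_j)|\le\delta$ for all $j\in J'$. In the first two steps we assume that all updates so far are accurate. The quantities $K,\gamma_r,r_0,\Lambda,W$ below do not depend on $\epsilon$, $N$, the data, or the adversary.

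\emph{The box shrinks.} Let $d$ be the current sum of side lengths. The gradient terms of an update in iteration $r$ have oscillation at most $\rho(r)(2\delta+Ld)$. By Lemma~\ref{lem:screen}(a), the update multiplies $2\delta+Ld$ by at most $1+L\rho(1)$. Apply Lemma~\ref{lem:screen}(b) to each coordinate over $n$ iterations and add the results. For some constant $K$,
\[
d_{r+n}\le\mu d_r+K\rho(r)(\delta+d_r),
\]
and $d_1,\dots,d_n\le K\delta$ because $d_1=0$. Since $\mu<1$ and $\rho(r)\to0$, we get $d_r\le\gamma_r\delta$ for a fixed sequence $\gamma_r\to0$. Choose $r_0$ such that $L\gamma_r\le1$ and $10LP^{3/2}T\rho(r)\le1$ for $r\ge r_0$.

\emph{The potential decreases.} Let $r\ge r_0$, let $v$ maximize $F$ on $B_{r+1}$, and suppose $F(v)>\epsilon$. Then $G:=\|\nabla F(v)\|\ge\epsilon/D=10\sqrt P\delta$ by \eqref{eq:kappa}. Let $E$ be the largest value of $|\partial_kf_j(w_j)-\partial_kF(v)|$ over the updates of iteration $r$, and let $h:=\sum_{t=1}^T\rho(r+t-1)$.

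By Lemma~\ref{lem:screen}(a), each face of the box moves outward by at most $h(G+E)$ during the iteration. Every iterate involved is therefore within $d_r+2Ph(G+E)$ of $v$. Hence
\[
E\le\delta+Ld_r+2LPh(G+E)\le\frac{2G+E}{5\sqrt P},
\]
which gives $\sqrt PE\le G/2$. Lemma~\ref{lem:screen}(a) also gives
\[
B_{r+1}\subset B_r-h\big(\nabla F(v)+[-E,E]^P\big).
\]
So $B_r$ contains a point $u=v+h(\nabla F(v)+e)$ with $\|e\|\le G/2$. By convexity, $\Phi_r\ge F(u)\ge F(v)+hG^2/2$. We have shown that
\begin{equation}\label{eq:box}
\Phi_{r+1}\le\max\Big\{\epsilon,\ \Phi_r-\frac{\rho(r)\epsilon^2}{2D^2}\Big\},\qquad r\ge r_0.
\end{equation}

\emph{All updates are accurate.} By \eqref{eq:growth} and Lemma~\ref{lem:screen}(a), a fixed number of updates from a fixed bounded set stay in a fixed bounded set. Hence $\Phi_{r_0}\le\Lambda$ for a constant $\Lambda\ge1$. Likewise, one cube $W$ contains all iterates of the first $r_0$ iterations and of any iteration that starts within $\{F\le\Lambda\}$.

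Apply Theorem~\ref{thm:stat} on $W$ to each of the bounded, $L$-Lipschitz functions $\partial_kf$, with $a=1$ and $\eta=2\delta$. With probability at least $1-c'\epsilon^{-P}e^{-cN\epsilon^2}$, every update made in $W$ is accurate. By induction using \eqref{eq:box}, $\Phi_r\le\Lambda$ for all $r\ge r_0$ and all updates are made in $W$. Thus $d_r\to0$, and the descent principle applied to \eqref{eq:box} supplies $r(\epsilon)$.\qed

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
In a reduced graph, each of the three nonfaulty nodes keeps an incoming edge. A strongly connected component with no entering edge thus has at least two nodes, so it is unique and reaches every node. Hence Assumption~\ref{as:graph} holds. Put $\theta:=N^{-1/4}\le1/4$. We write $w=(w_1,w_2)$ and translate coordinates so that the algorithm starts at $(1,1)$.

\emph{The regularizer.} The sublevel sets of
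\[
\Psi_0(w):=\max\{|w_2-\theta w_1|,\ |w_1+\theta w_2|\}
\]
are slightly rotated squares. Let $\Psi$ be the convolution of $\Psi_0$ with a fixed smooth radial probability density, rescaled to have support in the disc of radius $\theta/2$. Set
\[
R(w):=\theta\Psi(w)+\theta^2\sqrt{1+\|w\|^2}.
\]
This function is positive, smooth, strictly convex, and invariant under quarter turns. Its gradient is $\mathcal O(\theta)$, and its Hessian is $\mathcal O(1)$ because $\nabla^2\Psi=\mathcal O(1/\theta)$. By Jensen's inequality $\Psi\ge\Psi_0\ge(1-\theta)\|w\|_\infty$, while $\Psi(0)\le\theta$. So
\begin{equation}\label{eq:far}
R(w)-R(0)\ge\tfrac\theta2\|w\|_\infty\quad\text{if }\|w\|_\infty\ge1.
\end{equation}
At $(-1,y)$ with $y\ge1$, the form $w_2-\theta w_1$ exceeds $|w_1+\theta w_2|$ by at least $2\theta$. It therefore equals $\Psi_0$ on a neighborhood of the disc of radius $\theta/2$ about that point, and $\partial_1\Psi(-1,y)=-\theta$. Together with a quarter turn, this gives
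\begin{equation}\label{eq:flat}
\partial_1R(-1,y)=\partial_2R(-y,-1)\ge-2\theta^2\quad(y\ge1).
\end{equation}

\emph{The loss.} Let $z$ be uniform on $\{\pm1\}^2$, and let $\ell(w,z):=\sigma(z_1w_1)+\sigma(z_2w_2)$, where $\sigma(-2)=0$ and $\sigma'(s)=\min\{1,\max\{0,s+2\}\}$. The expected loss is even, convex, and constant on $[-1,1]^2$. Hence $w^*=0$, $F\ge R-R(0)$, and $F(1,1)=\mathcal O(\theta)$. By \eqref{eq:far}, $\Gamma$ can be taken independent of $N$, and then so can $C$, $L$, and $L'$. Use any stepsizes with $\rho(1)\le1/(2L)$.

For the coordinate $k$ being updated, let $\xi_j$ be the sample mean of $z_k$ at node $j\in\{1,2,3\}$. Along the coordinate line,
\[
\phi_j'=\partial_kF+\xi_jq,\qquad q(s):=\tfrac12\big(\sigma'(s)+\sigma'(-s)\big)\in[\tfrac12,1].
\]
At $s=\pm1$ this reads $\phi_j'=\partial_kR+\xi_j$. Since $\theta^2=N^{-1/2}$, the central limit theorem shows that, with probability at least some $p_0>0$, both coordinates satisfy
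\[
\xi_1<\xi_2<\xi_3,\qquad\xi_1+\xi_2<-4\theta^2,\qquad\xi_2+\xi_3>4\theta^2.
\]
Assume that they do.

\emph{The adversary can select $\phi_1+\phi_2$ or $\phi_2+\phi_3$.} Suppose that throughout an inner loop it broadcasts a value above all the others. Put $\gamma:=\xi_2-\xi_1$. We claim that the ordering
\[
\omega_3\le\omega_2\le\omega_1\le\omega_2+\gamma/(2L),
\]
which holds initially, is preserved. Under it, $m_1=m_2=(\omega_1+\omega_2)/2$ and $m_3=(\omega_1+\omega_3)/2$. Since $\gamma/2\le\phi_2'-\phi_1'\le\gamma$ and $\phi_3'\ge\phi_2'$, the updated values satisfy
\begin{align*}
\omega_1^+-\omega_2^+&=\rho\big(\phi_2'(\omega_2)-\phi_1'(\omega_1)\big)\in[0,\rho\gamma],\\
\omega_2^+-\omega_3^+&\ge(\tfrac12-\rho L)(\omega_2-\omega_3)\ge0.
\end{align*}
This proves the claim.

Let $\phi:=(\phi_1+\phi_2)/2$. By Lemma~\ref{lem:inner}, the mean $\bar\omega$ of $\omega_1$ and $\omega_2$ is bounded and moves by $-\rho(\phi'(\bar\omega)+o(1))$. These steps tend to zero. Outside any neighborhood of the minimizer of $\phi$, they eventually point toward it and have length at least a constant times $\rho$. By the descent principle, $\bar\omega$ converges to that minimizer, and so do all three nodes. Symmetrically, broadcasting a value below all the others selects the minimizer of $\phi_2+\phi_3$.

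\emph{The cycle.} In odd iterations the adversary selects $\phi_2+\phi_3$. If $w_2\ge1$, then by \eqref{eq:flat} this function has positive derivative at $-1$, so the new $w_1$ is below $-1$. By \eqref{eq:flat} again, the new $w_2$ is below $-1$. In even iterations the adversary selects $\phi_1+\phi_2$. Since $R$ is even, the same argument moves $w_1$ and then $w_2$ above $1$. Thus $\|w^r\|_\infty\ge1$ for every $r$, and \eqref{eq:far} gives $F(w^r)\ge\theta/2$.\qed

\end{document}
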